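# Reverse Engineering Logistic Model Trees from Labels and Counterexamples: Polynomial Time for Distinct Boundaries, and for Two Classes with Binned Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An API that returns class probabilities reveals the local linear classifiers of a piecewise linear model. A provider can respond by returning only the predicted label, which hides both the local classifier and the region that a query falls in. We study this defense for logistic model trees, which have axis-parallel splits and a linear classifier in each leaf. Using real-valued label queries and counterexamples, we construct a replica that agrees with the hidden model on every finite-precision input off its boundaries. If no two decision boundaries inside leaves lie on the same oblique hyperplane, the running time is polynomial in the numbers of features, leaves and classes and in the bit length. For two classes we remove this assumption, with time also polynomial in the number of bins of the split thresholds. In both cases, unlabeled samples from any distribution on these inputs can replace the counterexamples, giving error at most $\varepsilon$. If queries are confined to Boolean inputs and one-way functions exist, the problem is at least as hard as learning decision trees without queries.

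## I. Introduction

Many classifiers are available to their users only through an API. Cong et al. [1] showed how to interpret such a classifier exactly when it is a piecewise linear model (PLM). Their method, OpenAPI, turns the returned probabilities into linear equations for the local classifier. They applied it to piecewise linear neural networks and to **logistic model trees (LMTs)** [2], and proposed reverse engineering the whole model as the next problem.

Probabilities also tell regions apart, because different regions usually have different classifiers. Labels do not. Adjacent regions with the same label merge into a nonconvex set, and the split between them becomes invisible. Thus the usual first step of an attack on a tree, identifying the leaf that a query reaches [3], is unavailable.

*Can a logistic model tree be reverse engineered efficiently when its API returns nothing but a label?* We answer affirmatively in two settings. Consider a tree with $d$ features, $K$ leaves, $C$ classes and $B$-bit parameters. The learner may query real-valued points of polynomial precision, and it receives a counterexample whenever it proposes an incorrect replica. Correctness is required on all finite-precision inputs off the model's boundaries.

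- **Any number of classes (Theorem 1).** Suppose that no two decision boundaries inside leaves lie on the same oblique hyperplane. Then an exact replica can be found in time $\mathrm{poly}(d,K,C,B)$, with at most $KC^2(K+d+C)$ counterexamples. A small random perturbation of the biases makes the assumption hold with high probability. The tree may have any depth, repeated splits and constant leaves.
- **Two classes, arbitrary leaf classifiers (Theorem 2).** If the split thresholds are multiples of $1/M$, time $\mathrm{poly}(d,K,B,M)$ suffices without that assumption.
- **Boolean queries (Theorem 3).** Assuming one-way functions, learning such trees from Boolean queries is at least as hard as learning decision trees from random examples.

The first result rests on a fence of boundaries, computed by linear programming, that makes it unnecessary to know which boundaries belong to the same leaf. The second rests on learning a low-rank function that can be queried on only one side of a linear constraint.

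Section II reviews related works and Section III defines the problem. Section IV develops the algorithms, Section V proves the hardness result, and Section VI concludes.

## II. Related Works

Three groups of methods are relevant.

First, **methods that use rich outputs** read scores, gradients or explanations. OpenAPI [1] belongs here, as do extraction algorithms for shallow networks [4], [5]. Tramèr et al. [3] extract trees by using confidence values as leaf identifiers. They note that they do not evaluate the extraction of trees from labels alone.

Second, **geometric methods** locate hyperplanes by bisection. Baum [6] and Kwek and Pitt [7] learn intersections of halfspaces in this way, and hard-label attacks on neural networks also start from boundary points [8]. Kwek and Pitt extend their algorithm to unions of disjoint polyhedra, in time polynomial in the inverse distance between them. Goldberg and Marmolejo-Cossío [9] learn convex partitions with distinct labels when the dimension or the number of regions is constant. These guarantees do not cover an LMT, whose regions touch and share labels.

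Last, **methods for axis-parallel models** cope with invisible splits. Bshouty's monotone theory [10] learns Boolean decision trees from queries and counterexamples. Beimel et al. [11] learn low-rank functions, and Beimel and Kushilevitz [12] treat boxes over large domains. Black et al. [13] recently studied the queries needed to label a given point set. An oblique leaf classifier breaks the counting arguments behind [10]–[12], since one halfspace can have exponentially many minimal points and exponential rank.

We borrow bisection from [6], [7], the walk toward an anchor from [10], the tables of prefixes and suffixes from [11], and the signature argument from Angluin and Kharitonov [14]. To our knowledge, no polynomial-time label-only learner was known for either class of LMTs considered here.

## III. Problem Definition

The input space is $\mathcal X=(0,1)^d$. An LMT is a decision tree whose tests have the form $x_i\le\theta$. Its leaves are open boxes $X_1,\dots,X_K$. Leaf $k$ has affine scores $s_{k,1},\dots,s_{k,C}$, where $C\ge2$. The API returns the class $f(x)$ of largest score, with ties going to the smallest index.

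Weights and biases are integers of absolute value at most $2^B$. Thresholds are multiples of $1/N$, where $N\le 2^B$. The learner knows $d$, $C$, $B$ and $N$.

A **cell** is a nonempty set $R=\operatorname{int}\{x\in X_k:f(x)=c\}$. It is convex, and
$$\overline R=\{x\in\overline{X_k}: s_{k,c}(x)\ge s_{k,e}(x)\text{ for all }e\}.$$
If the closures of two cells $R,R'$ of the same leaf meet in dimension $d-1$, their intersection $\Phi$ is a **wall**. It spans the hyperplane $H_\Phi$ on which their two scores are equal, and
$$\Phi=\overline R\cap H_\Phi=\overline{R'}\cap H_\Phi. \tag{1}$$
There are at most $KC$ cells and $KC^2/2$ walls. Each wall is a polytope with at most $2d+C$ facets. Up to scale, its normal is the decision feature vector $D_{c,c'}$ of [1]. A hyperplane is **oblique** unless it has the form $\{x_i=\theta\}$.

**Definition 1.** An LMT has **distinct boundaries** if no oblique hyperplane contains two different walls.

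Two walls share a hyperplane only if the biases satisfy a nontrivial linear equation. Suppose we rescale the scores by a large integer and add to each bias an independent integer drawn uniformly from $L$ values. By a union bound, Definition 1 then fails with probability at most $K^2C^4/L$.

An **instance** is a point that lies in a cell and whose coordinates are multiples of $1/N$.

**Definition 2.** The learner may query $f$ at rational points of $\mathcal X$. It may also propose a **replica**, which is a polynomial-time classifier that makes no queries. If the replica is wrong on some instance, the learner receives an arbitrary such instance as a **counterexample**. The task is to find a replica that is correct on every instance.

This is Angluin's model of exact learning [15]. Some access to data is unavoidable. A tree with $d+1$ leaves can differ from a constant on just one of $2^d$ orthants, and queries alone need exponential time to find it.

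## IV. Reverse Engineering Methods

We first show how to read a boundary from labels. We then describe a naive method, which works when all leaves are constant. Finally, we develop the two general methods.

### A. Reading a Boundary from Labels

Let $\mathcal G$ be the family of all hyperplanes with integer coefficients of absolute value at most $2^{B+1}$. It contains every split, the hyperplane of every wall, and the faces of $\mathcal X$. A point is **generic** if it lies on no member of $\mathcal G$, and **simple** if it lies on exactly one.

We often **nudge** a rational point $p$ to $p+(\pm\tau,\pm\tau^2,\dots,\pm\tau^d)$. At this point a nonconstant affine form is a nonzero polynomial in $\tau$. If $p$ and the form have polynomial bit length, its lowest nonzero term dominates for some $\tau=2^{-\mathrm{poly}}$. So a nudge avoids all hyperplanes of a given polynomial bit length and preserves all strict inequalities of that length. We can nudge within a hyperplane in the same way.

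Let $V$ be an open polytope of polynomial bit length. A function $g:V\to\{0,1\}$ is **admissible** if it is constant on each component of $V\setminus\bigcup\mathcal G$ and can be evaluated at generic points in polynomial time with queries. A **transition** of $g$ is a pair $(H,q)$, where $q\in V$ is a simple point of $H\in\mathcal G$ and $g$ differs on the two sides of $H$ near $q$.

**Lemma 1** (cf. [6], [7]). *Given an admissible $g$ and generic rational points $p,p'$ with $g(p)=1$ and $g(p')=0$, we can find a transition $(H,q)$ in polynomial time. The hyperplane $H$ separates $p$ from $p'$, and $g=1$ near $q$ on the side of $p$. The point $q$ lies on a segment from $p$ to a nudge of $p'$.*

*Proof.* Nudge $p'$ off every hyperplane spanned by $p$ and the intersection of two members of $\mathcal G$. The segment now meets the members one at a time. It does so at rational parameters whose denominators are at most a computable bound $\Delta$ of polynomial bit length.

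Bisect the segment, keeping $g=1$ at the near end and $g=0$ at the far end. Shift each midpoint slightly so that its reduced denominator exceeds $\Delta$, which makes it generic. Once the interval is shorter than $\Delta^{-2}$, it contains exactly one rational of denominator at most $\Delta$. Continued fractions recover it, giving $q$.

A ball of radius $2^{-\mathrm{poly}}$ about $q$ meets only one member $H$ of $\mathcal G$. Inside this ball, translate a short piece of the segment by a tiny multiple of each basis vector, and locate the crossings in the same way. Together with $q$, they span $H$. ∎

The proof uses only the bit length of $\mathcal G$. It therefore also works inside a hyperplane of $\mathcal G$, with the traces of the other members as the family.

### B. A Naive Method

Fix one sufficiently small $\tau=2^{-\mathrm{poly}(d,B)}$. The **lattice** consists of the points of $\mathcal X$ whose $i$-th coordinate has the form $v/N\pm\tau^i$, with $v$ an integer, for every $i$. Lattice points are generic. Choose $\sigma=2^{-\mathrm{poly}(d,B)}$ smaller than their $\ell_\infty$ distance to every member of $\mathcal G$.

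From now on, both the learner and the replica replace an instance $x$ by the lattice point $x+(\tau,\dots,\tau^d)$, which lies in the same cell. For lattice points $a,x$, put
$$Q(a,x)=\prod_{i=1}^d\big(\min(a_i,x_i)-\sigma,\ \max(a_i,x_i)+\sigma\big).$$
If $a$ and $x$ lie on the same side of an axis-parallel member of $\mathcal G$, so does all of $Q(a,x)$.

The next procedure moves $x$ toward $a$ one coordinate at a time. It takes as a parameter a class of axis-parallel hyperplanes, which we call **straight**.

**Lemma 2** (the walk). *Let $g$ be admissible on $Q(a,x)$, with $g(x)=1$ and with transitions on at most $m$ straight hyperplanes. In time polynomial in $d$, $B$, $m$ and the cost of evaluating $g$, we can find one of the following.*

*(a) A transition on a hyperplane that is not straight.*

*(b) A lattice point $y\in Q(a,x)$ with $g(y)=1$ that is blocked in every coordinate $i$ with $y_i\ne a_i$.*

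*Here, blocked means that there is a transition $(H,q)$ on a straight hyperplane $H=\{z_i=\theta\}$, with $\theta$ between $y_i$ and the next lattice value toward $a_i$. Moreover, the points near $q$ on the side of $y$ have $g=1$ and lie in the leaf of $y$.*

*Proof.* Start from $y=x$ and cycle through the coordinates with $y_i\neq a_i$. If setting $y_i=a_i$ keeps $g=1$, do so. Otherwise, binary search finds consecutive lattice values between $y_i$ and $a_i$ at which $g$ changes from $1$ to $0$. Move $y$ to the first, let $y'$ be its neighbor at the second, and apply Lemma 1 to $y,y'$. Stop with (a) if the hyperplane is not straight. Stop with (b) when a full cycle leaves $y$ unchanged.

Coordinates move only toward $a$. Every move that does not end the walk stops at $a_i$ or just before one of the $m$ hyperplanes. So there are at most $d+m$ such moves.

It remains to check the statement about the leaf. A split that separates $y$ from $y'$ has the form $\{z_i=v/N\}$, with $\{y_i,y_i'\}=\{v/N\pm\tau^i\}$. No other axis-parallel member of $\mathcal G$ passes between these two values, so such a split equals $H$. Hence the segment from $y$ crosses no split before reaching $q$. ∎

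Suppose all leaves are constant. Keep some labeled points as *anchors*. If $x$ has a different label from an anchor $a$, the walk from $x$ ends at the lattice point of some leaf that is closest to $a$. There are at most $K$ such *corners*. The naive method lets $a$ predict its label at $x$ whenever $Q(a,x)$ contains no known corner. This is Bshouty's method [10] in geometric form.

Oblique walls cause two failures. First, $Q(a,x)$ may leave the cell that contains $a$ and $x$, so it must be trimmed by the walls of that cell. We do not know which walls these are. Second, a walk in the trimmed box can stop anywhere on a trimming hyperplane, so its endpoints are no longer few.

### C. The Fence Method

In this subsection the LMT has distinct boundaries, and all axis-parallel hyperplanes are straight.

A transition of the label on an oblique hyperplane occurs inside a leaf, hence in the relative interior of a wall. When we find one, the wall becomes **known**. We store its hyperplane, the labels on its two sides, and the simple point. We also keep a list of its facet inequalities, initially empty.

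**Lemma 3.** *Let $\Phi$ be a known wall and $y\in\mathcal X$ a simple point of $H_\Phi$. Two queries decide whether $y\in\Phi$. If $y\notin\Phi$ and $y$ satisfies all recorded inequalities of $\Phi$, we can find a new facet of $\Phi$ in polynomial time.*

*Proof.* The labels on the two sides of $H_\Phi$ at $y$ differ exactly when $y$ lies in a wall on $H_\Phi$. By Definition 1, the only such wall is $\Phi$. For the second statement, apply Lemma 1 inside $H_\Phi$ to the indicator of $\Phi$, from the stored point to $y$. Since $\Phi$ is convex, the transition gives a facet inequality. It is violated by $y$, so it is new. ∎

The learner also stores a set of anchors, which are lattice points, and a set of corners for each anchor. A corner always has a different label from its anchor.

Let $a$ be an anchor with label $c$, let $x$ be a lattice point, and write $Q=Q(a,x)$. For a known wall $\Phi$ with label $c$ on one side, let $\Phi^+$ be the open halfspace on that side. The **fence** $\mathcal S$ of $(a,x)$ is computed as follows.

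1. Start with all known walls $\Phi$ that have a side labeled $c$ and satisfy $a,x\in\Phi^+$.
2. While some $\Phi\in\mathcal S$ has a point
$$y\in Q\cap H_\Phi\cap\bigcap_{\Psi\in\mathcal S\setminus\{\Phi\}}\Psi^+$$
that violates a recorded inequality of $\Phi$, delete $\Phi$. Call $y$ the **witness** of the deletion.

Put $W=Q\cap\bigcap_{\Phi\in\mathcal S}\Phi^+$. This open convex set contains $a$ and $x$. As far as the learner knows, each oblique face of $W$ is entirely part of a true wall, so a path with a label other than $c$ cannot reach that face.

We say that $a$ **claims** $x$ if both of the following hold.

- **(C1)** For no known wall $\Phi$ does $W\cap H_\Phi$ contain a point that strictly satisfies all recorded inequalities of $\Phi$.
- **(C2)** No recorded corner of $a$ lies in $W$.

The replica returns the label of the first anchor that claims $x$, or class 1 if there is none. It solves polynomially many linear programs and makes no queries.

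**Lemma 4** (wrong claims). *If $a$ claims $x$ and $f(x)\ne f(a)$, we can find a new wall, a new facet, or a new corner of $a$ in polynomial time. Each anchor acquires at most $KC$ corners in this way.*

*Proof.* Let $c'=f(x)$. Run the walk on the function $g$ that equals $1$ exactly at the points of $W$ with label $c'$.

Suppose it returns a transition $(H,q)$ with $H$ oblique. There are two cases.

*Case 1: $H=H_\Phi$ for some $\Phi\in\mathcal S$.* The point $q$ is simple and lies in $Q\cap\overline W$, so it lies in $\Psi^+$ for all other $\Psi\in\mathcal S$. Since $\Phi$ was not deleted, $q$ satisfies its recorded inequalities. The label next to $q$ in $\Phi^+$ is $c'\ne c$, so $q\notin\Phi$. Lemma 3 gives a new facet.

*Case 2: $H$ is not a hyperplane of the fence.* Then $q\in W$, and the label changes across $H$. So $q$ lies in the relative interior of a wall. If this wall were known, $q$ would contradict (C1). Hence it is new.

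Now suppose the walk returns a blocked point $y$, and let $R'$ be its cell. Take a coordinate with $y_i\neq a_i$ and its transition $(H,q)$. Again $q\in W$. Near $q$, the points on the side of $y$ have the leaf and the label of $y$, so they lie in $R'$. Those on the other side have a different label. By convexity, all of $R'$ lies on one side of $H$.

Thus, for every $i$, the value $y_i$ is the closest to $a_i$ among the $i$-th coordinates of lattice points of $R'$. So $y$ is determined by $a$ and $R'$, which leaves at most $KC$ possibilities. Record $y$ as a corner. It lies in $W$, so it is new by (C2). ∎

When $a$ does not claim $x$, the procedure **Probe**$(a,x)$ lists the following generic points. All nudges and steps are small enough to preserve the strict inequalities involved.

- For each deleted wall $\Phi$, nudge its witness to a simple point of $H_\Phi$, and list a point just inside $\Phi^+$.
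- If (C1) fails at a point of $H_\Phi$, nudge it to a simple point. If this point is outside $\Phi$, record a new facet by Lemma 3. Otherwise, list a point on each side of it.
- If (C2) fails, list the offending corner.

For each listed $z$ with $f(z)\ne c$, Probe applies Lemma 1 from $a$ to $z$, with the indicator of label $c$ on $Q$. If the hyperplane is oblique, it records the wall. Everything it records is a true wall or a true facet.

**Lemma 5** (missed claims). *If $a$ and $x$ lie in the same cell $R$ and $a$ does not claim $x$, then Probe$(a,x)$ finds a new wall or a new facet.*

*Proof.* The box $Q$ lies in the leaf of $R$ and meets no axis-parallel wall of $R$. So a generic point of $Q$ has label $c$ exactly when it lies in $R$. Let $\mathcal S_R$ be the set of known walls of $R$. All of them enter the fence in step 1.

Call a listed point *useful* if it lies outside $R$ but inside $\Phi^+$ for every $\Phi\in\mathcal S_R$. For a useful $z$, Lemma 1 returns a wall of $R$. This wall meets $Q$, so it is oblique. Its hyperplane separates $a$ from $z$, so it is not in $\mathcal S_R$ and is new. It therefore suffices to produce a useful point or a new facet.

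*Case 1: some member of $\mathcal S_R$ is deleted.* Let $\Phi$ be the first. Its nudged witness lies in $\Psi^+$ for all other $\Psi\in\mathcal S_R$. It also lies in $H_\Phi\setminus\Phi$, and so outside $\overline R$ by (1). The point listed next to it is useful.

*Case 2: no member of $\mathcal S_R$ is deleted.* Then every listed point of $W$ with a label other than $c$ is useful. If (C2) fails, the corner is such a point. If (C1) fails, either Probe records a new facet, or it lists two points of $W$ with different labels. One of these two labels is not $c$. ∎

**Algorithm 1: Fence**

1. Start with no walls and no anchors.
2. Propose the replica, and stop if it is correct. Otherwise, receive a counterexample $x$.
3. If some anchor claims $x$, apply Lemma 4 to the first such anchor.
4. If no anchor claims $x$, run Probe$(a,x)$ for every anchor $a$. If nothing new is found, make $x$ an anchor.
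5. Return to step 2.

**Theorem 1.** *For every LMT with distinct boundaries, Algorithm 1 finds a replica that is correct on all instances. It is deterministic, receives at most $KC^2(K+d+C)$ counterexamples, and runs in time $\mathrm{poly}(d,K,C,B)$.*

*Proof.* Every counterexample produces a new wall, facet, corner or anchor. By Lemma 5, the anchors lie in different cells, so there are at most $KC$ of them. By Lemma 4, there are at most $(KC)^2$ corners. The total number of objects is at most
$$KC+(KC)^2+\tfrac12KC^2(1+2d+C)\le KC^2(K+d+C).$$

Each round makes polynomially many calls to linear programming and to Lemmas 1–3. In the walk we have $m\le K+KC^2$.

Finally, bit lengths do not accumulate. Hyperplanes and facets are stored in lowest terms and are determined by the model. Anchors and corners are lattice points. The simple point stored with a wall is computed from these data alone, and is later used only to find facets. ∎

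### D. Two Classes with Shared Boundaries

Now let $C=2$ and drop Definition 1. Many leaves may use the same hyperplane, so its active part need not be convex, and Lemma 3 fails. We must learn which leaves use it, although we can observe this only on the hyperplane itself.

We first solve an algebraic problem. Let $\Sigma$ be a finite alphabet. A function $g:\Sigma^d\to\{0,1\}$ has **rank** at most $r$ if, for every $j$, the matrix $(g(ps))_{p\in\Sigma^j,\,s\in\Sigma^{d-j}}$ has rank at most $r$ over $\mathbb Q$. A **matrix product** is a scalar function $A_1(t_1)\cdots A_d(t_d)$, where the $A_j(\cdot)$ are rational matrices.

Give each letter in each position a known rational weight. Let $u(\cdot)$ be the total weight of a word, prefix or suffix, and put $D=\{t:u(t)<\beta\}$.

**Lemma 6.** *If $g$ has rank at most $r$, there is a learner that evaluates $g$ only on $D$, maintains a matrix product $\hat g$, and receives $O(d^2r^3|\Sigma|)$ counterexamples from $D$ in total. Its running time is polynomial.*

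The tables below are those of [11], except that only a staircase of entries is observable. We measure progress by the least rank of a completion, a quantity studied for triangular patterns in [16].

*Proof.* Order the prefixes of each length by weight, breaking ties in a fixed way. A prefix $p$ **sees** a suffix $s$ if $ps\in D$. An earlier prefix sees everything that a later one sees.

*Tables.* For each $j\geq1$, maintain a set $S_j$ of test suffixes and a set $U_j$ of kept prefixes. The sets $U_0$ and $S_d$ consist of the empty word. All other sets start empty. Table $j$ has rows $U_j\cup U_{j-1}\Sigma$, columns $S_j$, and entry $g(ps)$ wherever $p$ sees $s$.

To *scan* a table, process its rows in order. Keep a row if, on the tests it sees, it is not a linear combination of earlier kept rows. Otherwise, choose such a combination as its **relation**. The relation of a kept row is the row itself. The kept rows form the new $U_j$. Initially, scan the tables in increasing order of $j$.

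The number of kept rows equals the least rank of a completion of the table. Indeed, the kept rows are independent in every completion. Conversely, we can complete them arbitrarily and fill in the other rows by their relations. In particular, $|U_j|\le r$.

The relations for the rows $p\alpha$, with $p\in U_{j-1}$, form a matrix $A_j(\alpha)$. Define
$$\hat g(t)=A_1(t_1)\cdots A_d(t_d)\,\big(g(p)\big)_{p\in U_d}.$$
Every word in $U_d$ sees the empty suffix, so the last factor is known.

*Counterexamples.* Suppose $t\in D$ and $\hat g(t)\neq g(t)$. Let $\lambda_j=A_1(t_1)\cdots A_j(t_j)$, with $\lambda_0=1$. Relations never increase weight, so $\lambda_j$ is supported on prefixes no heavier than $t_1\cdots t_j$. We can therefore evaluate
$$v_j=\sum_{p\in U_j}\lambda_j(p)\,g(p\,t_{j+1}\cdots t_d).$$
Since $v_0=g(t)$ and $v_d=\hat g(t)$, we have $v_{j-1}\ne v_j$ for some $j$. Hence the relation of some row $pt_j$ fails on the suffix $t_{j+1}\cdots t_d$, which this row sees. Add the suffix to $S_j$.

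*Case 1: every unkept row of table $j$ still has a relation.* Choose valid relations and leave all kept sets unchanged. The affine space of valid relations for $pt_j$ loses a dimension.

*Case 2: some unkept row $p$ has no relation.* We claim that the least rank of a completion now exceeds $|U_j|$. Otherwise, the rows of $U_j$ form a basis in some completion. Express $p$ in this basis, and let $e$ be the last row with a nonzero coefficient. Since $p$ has no relation, $e$ comes after $p$.

The old tests seen by $e$ are also seen by $p$, so the old relation of $p$ holds on them. Substituting it expresses $e$, on these tests, as a combination of earlier kept rows. This contradicts the fact that $e$ was kept, and proves the claim.

Now rescan tables $j,\dots,d$ in order. The size of $U_j$ increases. No later set shrinks, because its old kept rows remain in its table.

Case 2 thus occurs at most $dr$ times. Between occurrences there are at most $dr|\Sigma|$ unkept rows, each with a space of relations of dimension at most $r$. This gives the stated bound. Relations solve linear systems with entries in $\{0,1\}$, so they can be chosen with polynomial bit length. ∎

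**Lemma 7.** *Given a matrix product $h$ and a product set $T\subseteq\Sigma^d$, we can find in polynomial time a word of $T\cap D$ with $h\neq0$, or decide that none exists.*

*Proof.* This is the standard minimum-weight basis computation (cf. [17]). At level $j$, extend the retained prefixes by the letters that $T$ allows. Process their vectors $A_1(t_1)\cdots A_j(t_j)$ in order of weight, retaining a basis greedily. By induction, the vector of every allowed prefix is a combination of retained vectors whose prefixes are no heavier. So if $h$ is nonzero somewhere on $T\cap D$, it is nonzero at a retained word of $D$. ∎

We return to the LMT. Assume that its thresholds are multiples of $1/M$, where $M$ is known and divides $N$. The **grid** hyperplanes $\{x_i=v/M\}$ divide $\mathcal X$ into open **tiles**, indexed by $t\in\{0,\dots,M-1\}^d$.

For the analysis, split any leaf whose wall lies on a grid hyperplane. This gives at most $2K$ leaves. Each has a **rule**, which is either a constant or a halfspace classifier whose boundary cuts the leaf and is not a grid hyperplane.

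For a nonconstant rule $\psi$, let $J_\psi(t)$ be $1$ if tile $t$ lies in a leaf with rule $\psi$, and $0$ otherwise. Call a tile **$\psi$-cut** if the boundary of $\psi$ meets it. On such a tile, two queries around a simple point of that boundary determine $J_\psi(t)$.

**Lemma 8.** *Given $\psi$, we can maintain an estimate $\hat J_\psi$ on the $\psi$-cut tiles that needs at most $\mathrm{poly}(d,K,M)$ corrections in total. Given a box of tiles and $\gamma\in\{0,1\}$, we can find a $\psi$-cut tile in it with $\hat J_\psi\ne\gamma$, if there is one, without queries. Both operations take polynomial time.*

*Proof.* Let $w^\top x+b$ define $\psi$. On tile $t$, this form ranges over an interval $(\ell(t),\ell(t)+\|w\|_1/M)$, where $\ell$ is affine. Put
$$u(t)=-M\ell(t)/\|w\|_1=u_0+\sum_iu_it_i.$$
Then $\sum_{i\geq1}|u_i|=1$, and $t$ is $\psi$-cut exactly when $0<u(t)<1$.

Define $\tilde u$ by rounding each term $u_it_i$ to the nearest multiple of $1/(4d)$. Then $|\tilde u-u|\le1/8$, and the rounded partial sums take $O(dM)$ values. Hence
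$$\mu_1=\mathbf 1[\tilde u>1/2],\qquad \mu_2=\mathbf 1[\tilde u\le1/2]$$
are matrix products of width $O(dM)$. Since $J_\psi$ is a sum of at most $2K$ box indicators, each $g_e=\mu_eJ_\psi$ has rank $O(KdM)$.

Let $D_1=\{u<1\}$ and $D_2=\{-u<0\}$. A tile of $D_e$ with $\mu_e=1$ is $\psi$-cut. So $g_e$ can be evaluated on all of $D_e$, and Lemma 6 applies to it.

Set $\hat J_\psi=\mu_1\hat g_1+\mu_2\hat g_2$. An error on a $\psi$-cut tile is a counterexample for the learner with $\mu_e=1$. For the search, apply Lemma 7 on each $D_e$ to $\mu_e(\hat g_e-\gamma)$. Direct sums and Kronecker products express this function as a matrix product of polynomial width. ∎

**Theorem 2.** *For every two-class LMT whose thresholds are multiples of $1/M$, a deterministic learner with label queries and counterexamples finds a replica that is correct on all instances in time $\mathrm{poly}(d,K,B,M)$.*

*Proof.* Maintain a set of anchors and a set of known rules, initially the two constants. Keep an estimate $\hat J_\varphi$ for each known nonconstant rule $\varphi$. For each pair $(a,\psi)$ of an anchor and a known rule, keep a set of corners, which are lattice points where $f\ne\psi$. The pair **claims** $x$ if both of the following hold.

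- **(T1)** For every known nonconstant $\varphi$, we have $\hat J_\varphi=\mathbf 1[\varphi=\psi]$ on all $\varphi$-cut tiles that meet $Q(a,x)$.
- **(T2)** No corner of $(a,\psi)$ lies in $Q(a,x)$.

The replica returns $\psi(x)$ for the first pair that claims $x$, or class 1 if there is none. By Lemma 8, it runs in polynomial time. Consider a counterexample $x$.

*Case 1: a pair $(a,\psi)$ wrongly claims $x$.* Run the walk on $g=\mathbf 1[f\ne\psi]$, taking the grid hyperplanes as straight.

Suppose it returns a transition $(H,q)$ off the grid. Then $q$ lies inside a tile $t$, and exactly one of $f$ and $\psi$ changes across $H$.

- If $\psi$ changes, then $t$ is $\psi$-cut and $J_\psi(t)=0$. By (T1), this corrects $\hat J_\psi$.
- If $f$ changes, we obtain the rule $\varphi\neq\psi$ of the leaf containing $t$. Either $\varphi$ is new, or $J_\varphi(t)=1$ corrects $\hat J_\varphi$ by (T1).

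Suppose instead that the walk returns a blocked point $y$. No rule changes across a grid hyperplane at a simple point. So the leaf of $y$ ends at every blocking hyperplane, and $y$ is determined by $a$ and that leaf. Record it as a corner. It is new by (T2), and each pair acquires at most $2K$ corners.

*Case 2: no pair claims $x$.* For each pair that fails (T1), evaluate the relevant $J_\varphi$ at a failing tile, and correct the estimate if it is wrong. For each anchor $a$, also consider the constant rule equal to $f(a)$. If this pair fails (T2), apply Lemma 1 to the label between $a$ and the offending corner. A transition off the grid gives a rule, which we record. If there is no correction and no new rule, make $x$ an anchor.

Suppose an existing anchor $a$ shares a leaf with $x$, and let $\psi$ be the rule of that leaf. Then $Q(a,x)$ lies in the leaf.

- If $\psi$ is known, the pair $(a,\psi)$ satisfies (T2), and (T1) demands exactly the true values. Its failure therefore gives a correction.
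- If $\psi$ is unknown, then $J_\varphi=0$ on the leaf for every known nonconstant $\varphi$. For the constant rule $f(a)$, a failure of (T1) gives a correction, and a failure of (T2) reveals $\psi$.

Hence the anchors lie in different leaves.

Every counterexample thus yields an anchor, a rule, a corner or a correction. There are $O(K)$ anchors and rules, $O(K^3)$ corners, and $\mathrm{poly}(d,K,M)$ corrections. Each round takes polynomial time. ∎

**Corollary 1.** *Under the assumptions of Theorem 1 or Theorem 2, fix any distribution on instances. From label queries and unlabeled samples, one can find a replica with error at most $\varepsilon$, with probability at least $1-\delta$. The time is polynomial in the parameters of that theorem, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* Following [15], test the $j$-th replica on $\lceil\varepsilon^{-1}\ln(2j^2/\delta)\rceil$ fresh samples, labeled by the API. Use any error as a counterexample, and stop if there is none. A replica with error above $\varepsilon$ passes with probability at most $\delta/(2j^2)$. These probabilities sum to less than $\delta$. ∎

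## V. Are Real-Valued Queries Necessary?

Both methods query points between instances. We now show that this ability cannot simply be dropped. Identify the feature values $1/4$ and $3/4$ with the bits $0$ and $1$.

**Theorem 3.** *Assume that one-way functions secure against polynomial-size circuits exist. Consider two-class LMTs with distinct boundaries and all thresholds equal to $1/2$. Suppose they are PAC learnable in polynomial time, under every distribution on Boolean inputs, with label queries at Boolean inputs only. Then Boolean decision trees are PAC learnable in polynomial time from random examples alone.*

*Proof.* We place the signature test of [14] inside the leaf classifiers. The assumption gives a signature scheme that is existentially unforgeable under chosen-message attacks [18]. Its signing algorithm can be made deterministic with a pseudorandom function. Given an unknown decision tree $T$ with at most $K$ leaves, generate a key pair whose security parameter is polynomial in the learning parameters.

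Let $z$ consist of an input $x$ of $T$, a candidate signature, and auxiliary bits. Write the verification circuit with NAND gates. For bits $p,q,o$, we have $o=\mathrm{NAND}(p,q)$ exactly when
$$p+q+2o-s-2=0$$
for some bit $s$. Let $e_1(z),e_2(z),\dots$ be these affine forms, together with the circuit output minus $1$, and put $E(z)=\sum_j8^je_j(z)$. Each $|e_j|$ is at most $3$, so $E(z)=0$ exactly when all the forms vanish. In that case $z$ contains a valid signature of $x$.

Use the splits of $T$, and give leaf $k\in\{1,\dots,K\}$ the score difference
$$(K+1)E(z)\pm k,$$
with the sign given by its label in $T$. This LMT has distinct boundaries and polynomial bit length. Its label is the sign of $E(z)$ when $E(z)\ne0$, and is $T(x)$ when $E(z)=0$.

To simulate an example, sign a random example of $T$ and fill in the auxiliary bits. Answer a query with $E(z)\neq0$ from the public key. Answer a query with $E(z)=0$ from the stored label, provided its $x$ has appeared as an example.

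Any other query is a forgery and has negligible probability. To see this, hardwire $T$ and, by averaging, a sequence of examples into a polynomial-size forger. Finally, predict $T(x)$ by signing $x$, filling in the auxiliary bits, and applying the learned replica. ∎

Vardi [19] has shown, under a subexponential hardness assumption for learning with errors, that decision trees cannot be learned from random examples in polynomial time. Under both assumptions, therefore, the same LMTs are learnable with real-valued queries and not with Boolean ones.

## VI. Conclusions

Withholding probabilities does not prevent polynomial-time reverse engineering of a logistic model tree with distinct boundaries, or of a two-class tree with polynomially many threshold bins. The learner needs real-valued queries, together with counterexamples or samples.

The results have limits. The replica is not itself a tree, and the queries need more precision than the instances. We do not obtain a polynomial bound for shared oblique boundaries with three or more classes, or with two classes and exponentially fine thresholds. Polynomial-time label-only reverse engineering of arbitrary PLMs with $K$ convex regions is also not settled here.
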